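\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp rates of convergence for the maximum of the periodogram of iid Hilbert space valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We compare the distribution of the maximum of the periodogram of $n$ iid observations in a separable Hilbert space with its distribution for Gaussian data of the same covariance. Under four moments, the Kolmogorov distance is $(\gamma|\kappa|+o(1))\log^2n/n$, where $\gamma>0$ is explicit and $\kappa$ is the excess kurtosis in the leading eigenspace. This order cannot be improved unless $\kappa=0$. The bound of Cerovecki, Characiejus and H\"ormann was $n^{-1/6}$ up to logarithms, for finite dimensional projections. Under a moment of order $r>2$ we prove upper and lower bounds that match up to constants and an additive term $O(\log^2n/n)$. We need no decay rate for the eigenvalues and no smoothness, so lattice distributions are included. Under four moments, and when the two largest eigenvalues are simple, we also find the error of the Gumbel approximation. It changes form at $\lambda_2=\lambda_1/2$.

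\medskip
\noindent\textbf{Keywords:} periodogram, functional data, rate of convergence, lower bound, Edgeworth expansion.

\medskip
\noindent\textbf{MSC2020:} 60F05, 60G70, 62E20, 62M15, 62R10.
\end{abstract}

\section{Introduction}

Since Fisher \cite{Fi}, the largest periodogram ordinate has been the standard statistic for detecting a cycle of unknown length. Its critical values are computed as if the noise were Gaussian, or are taken from a Gumbel limit. Limit theorems justify both practices for non-Gaussian noise. The purpose of this paper is to find the size of the error.

We first fix the notation. Let $H_0$ be a real separable Hilbert space, of finite or infinite dimension, and let $H$ be its complexification. For iid centered $H_0$-valued observations $X_1,\dots,X_n$ put
\[
\mathcal X_n(\omega)=\frac1{\sqrt n}\sum_{t=1}^nX_te^{-\ii t\omega},\qquad M_n=\max_{1\le j\le q}\|\mathcal X_n(\omega_j)\|^2,
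\]
where $\omega_j=2\pi j/n$ and $q=\lfloor(n-1)/2\rfloor$. Thus $M_n$ is the largest Hilbert--Schmidt norm of the periodogram operator at these frequencies. Let $\Sigma$ be the covariance operator of $X_1$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\widetilde M_n$ be the same statistic for iid centered Gaussian elements $Y_1,\dots,Y_n$ with covariance $\Sigma$. We study
\[
\Delta_n=\sup_{x\in\mathbb R}|P(M_n\le x)-P(\widetilde M_n\le x)|.
\]
The law of $X_1$ is fixed throughout, and constants may depend on it.

For scalar data with a moment of order $r>2$, Davis and Mikosch \cite{DM} proved that $M_n$ has the same Gumbel limit as $\widetilde M_n$. Lin and Liu \cite{LL} weakened the moment condition, and Liu and Shao \cite{LS} proved moderate deviation theorems. Cerovecki, Characiejus and H\"ormann \cite{CCH} extended the Gumbel limit to Hilbert spaces. Their argument uses the central limit theorem for sparsely convex sets of \cite{CCK} and is quantitative. If $E\|X_1\|^4<\infty$, the proof of their Theorem~3 bounds the analogue of $\Delta_n$ for the first $d$ principal components by
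\begin{equation}\label{old}
C\,\frac{d^4\log^{7/6}(dn^2)}{\lambda_d^{1/2}\,n^{1/6}}.
\end{equation}
High-dimensional Gaussian approximation has since improved. For rectangles and nondegenerate covariances, the rate $n^{-1/2}$ is attained up to logarithms \cite{CCKo}. Koike \cite{Ko} proved an Edgeworth expansion over rectangles with remainder of order $\log^4n/n$ in dimension comparable to $n$. It assumes exponential tails and a Stein kernel, which excludes discrete laws. See \cite{Pool} for further expansions of coordinatewise maxima. We know of no earlier sharp rate for $\Delta_n$, even for scalar data.

Our main result shows how far \eqref{old} can be improved. Under the same moment assumption, and without projecting, $\Delta_n=O(\log^2n/n)$. We find the coefficient of this term, which vanishes exactly when a certain kurtosis does (Theorem~\ref{t:four}). Under a moment of order $r>2$ we give two-sided bounds and a leading term (Theorems~\ref{t:two} and~\ref{t:lead}), in the spirit of Hall's \cite{Ha} treatment of the central limit theorem.

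The main difficulty is that one observation moves a Fourier coefficient by about $n^{-1/2}$, whereas we must resolve the law of $M_n$ at a scale close to $n^{-1}$. Errors of order $n^{-1}$ without Cram\'er's condition are known for a single quadratic form of sufficiently high rank \cite{BG} and for a single weighted sum with generic weights \cite{KlS}. Here we have $q$ dependent quadratic forms, each of which may have rank two. We use Fourier analysis for the boundedly many ordinates close to the threshold and treat all the others as a smooth weight. The use of Diophantine approximation and differencing for trigonometric sums, and the separate treatment of frequencies of small order, follow ideas of Konyagin and Schlag \cite{KS} and Cook and Nguyen \cite{CN}.

Section~\ref{s:main} contains the results on $\Delta_n$, and Section~\ref{s:gum} applies them to the Gumbel approximation. Section~\ref{s:con} concludes. All proofs are in Section~\ref{s:proofs}.

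\section{Main results}\label{s:main}

The following assumption is in force throughout.
\begin{assumption}\label{a:1}
The $X_t$ are iid, $EX_1=0$, $\lambda_1>0$, and $E\|X_1\|^r<\infty$ for some $r>2$.
\end{assumption}
We replace $H_0$ by the closure of the range of $\Sigma$, which contains $X_1$ almost surely. The eigenvectors $v_k$ then form an orthonormal basis. We put $\lambda_k=0$ and $v_k=0$ if $k>\dim H_0$. Let $m$ be the multiplicity of $\lambda_1$ and let $\Pi$ be the orthogonal projection onto its eigenspace.

For Gaussian data the $q$ Fourier coefficients are independent copies of $G=(Y_1+\ii Y_2)/\sqrt2$. Hence
\[
P(\widetilde M_n\le x)=(1-\mu_n(x)/q)^q,\qquad\text{where}\quad\mu_n(x)=qP(\|G\|^2>x).
\]
The expected number of exceedances $\mu_n(x)$ takes every value in $(0,q]$.

\subsection{Finite fourth moments}

Let
\[
\kappa=\lambda_1^{-2}E\|\Pi X_1\|^4-m(m+2).
\]
This is Mardia's excess kurtosis of $\Pi X_1$. For $m=1$ it is the usual excess kurtosis of the first principal component.

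\begin{Theorem}\label{t:four}
Suppose that Assumption~\ref{a:1} holds and $E\|X_1\|^4<\infty$. Then, uniformly in $x\in\mathbb R$ and with $\mu=\mu_n(x)$,
\[
P(M_n\le x)=P(\widetilde M_n\le x)+\frac{\kappa\log^2n}{2n}\,\mu e^{-\mu}\Bigl(\frac\mu{m^2}-\frac1{m(m+1)}\Bigr)+o\Bigl(\frac{\log^2n}n\Bigr).
\]
In particular,
\[
\lim_{n\to\infty}\frac{n\Delta_n}{\log^2n}=\gamma_m|\kappa|,\qquad\gamma_m=\frac12\sup_{\mu>0}\mu e^{-\mu}\Bigl|\frac\mu{m^2}-\frac1{m(m+1)}\Bigr|.
\]
\end{Theorem}

There is no term of order $n^{-1/2}$, even for skewed data. For $m=1$ the supremum is attained at $\mu=(5+\sqrt{17})/4$, and $\gamma_1\approx0.208$.

\begin{ex}
For independent symmetric signs, $\kappa=-2$ and $\Delta_n\sim2\gamma_1\log^2n/n$. On the other hand, if $4$ divides $n$, then $\re\mathcal X_n(\pi/2)$ has an atom of order $n^{-1/2}$ at zero. So no approximation that is uniform over rectangles or sparsely convex sets can give the rate in Theorem~\ref{t:four}.
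\end{ex}

\subsection{The general case}

Without four moments, the rate is described by
\[
\varrho_n=nE\min\{U_n,U_n^2\},\qquad U_n=\frac{\|\Pi X_1\|^2\log n+\|X_1\|^2}{n\lambda_1}.
\]
We always have $\varrho_n\ge c\log^2n/n$. If $r\le4$, then $\varrho_n=O(n^{1-r/2}\log^{r/2}n)$.

\begin{Theorem}\label{t:two}
Under Assumption~\ref{a:1} there are $c,C>0$ such that, for all large $n$,
\[
c\varrho_n-C\,\frac{\log^2n}n\le\Delta_n\le C\varrho_n.
\]
If $E\|\Pi X_1\|^4=\infty$, then $\Delta_n\asymp\varrho_n$ and $n\Delta_n/\log^2n\to\infty$.
\end{Theorem}

For scalar data, or vectors with identity covariance, that satisfy Assumption~\ref{a:1}, it follows that $\Delta_n=O(\log^2n/n)$ if and only if $E\|X_1\|^4<\infty$.

\begin{ex}
Suppose that $P(\|X_1\|>t)\asymp t^{-\alpha}$ as $t\to\infty$, where $2<\alpha<4$. If the tail of $\|\Pi X_1\|$ has the same order, then $\Delta_n\asymp n^{1-\alpha/2}\log^{\alpha/2}n$. If instead $\Pi X_1$ is bounded, then $\Delta_n\asymp n^{1-\alpha/2}$.
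\end{ex}

Both theorems follow from one formula. Define
\[
B(u)=\sum_{k\ge0}\frac{(m-1)!\,u^k}{k!\,(m+k-1)!},\qquad Q(a)=\sum_{k>m}\frac{\langle a,v_k\rangle^2}{\lambda_1-\lambda_k},
\]
and, for $a\in H_0$,
\[
\Psi(a)=\Psi_{n,x}(a)=\exp\bigl\{-\mu_n(x)\,B(\lambda_1^{-1}\|\Pi a\|^2\log n)\,e^{Q(a)}\bigr\}.
\]

\begin{Theorem}\label{t:lead}
Under Assumption~\ref{a:1}, uniformly in $x\in\mathbb R$,
\[
P(M_n\le x)-P(\widetilde M_n\le x)=nE\bigl[\Psi(X_1/\sqrt n)-\Psi(Y_1/\sqrt n)\bigr]+o(\varrho_n).
\]
\end{Theorem}

\section{The Gumbel approximation}\label{s:gum}

For a simple positive eigenvalue $\lambda_k$, let $\alpha_k=\prod_{l\ne k}(1-\lambda_l/\lambda_k)^{-1}$. When $\lambda_1>\lambda_2$, the centering used in \cite[Theorem~4]{CCH} is $b_q=\lambda_1\log(q\alpha_1)$. The error in that limit theorem is
\[
\Delta_n^*=\sup_{y\in\mathbb R}\bigl|P(\lambda_1^{-1}(M_n-b_q)\le y)-\exp(-e^{-y})\bigr|.
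\]

\begin{Theorem}\label{t:gum}
Suppose that Assumption~\ref{a:1} holds, that $E\|X_1\|^4<\infty$, and that either $\lambda_1>\lambda_2>\lambda_3$ or $\lambda_2=0$.
\begin{itemize}
\item[(i)] If $\lambda_2\le\lambda_1/2$, then $\Delta_n^*=(\gamma_1|\kappa|+o(1))\log^2n/n$.
\item[(ii)] If $\lambda_2>\lambda_1/2$ and $\vartheta=\lambda_1/\lambda_2$, then $\Delta_n^*\sim|\alpha_2|\,(\vartheta/(e\alpha_1))^{\vartheta}\,q^{1-\vartheta}$.
\end{itemize}
\end{Theorem}

The case $\lambda_2=0$ gives the exact rate in the theorem of Davis and Mikosch for every law with finite nonzero excess kurtosis. In case (ii) the exponent can be arbitrarily close to zero. There the explicit law of $\widetilde M_n$ is more accurate than the Gumbel law by a power of $n$.

\section{Conclusion}\label{s:con}

For iid data with four moments, the Gaussian approximation to the maximum of the periodogram has error $O(\log^2n/n)$ in every separable Hilbert space. This is the exact order whenever $\kappa\ne0$. For $\kappa=0$ we prove only that the error is of smaller order. Our results concern a known covariance operator. We have not treated the further error caused by estimating the eigenvalues or by prewhitening dependent data.

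\section{Proofs and auxiliary lemmas}\label{s:proofs}

We normalize $\lambda_1=1$, take $r\le3$ in Assumption~\ref{a:1}, and put
\[
L=\log n,\qquad\nu=r/2-1,\qquad\epsilon=\nu/100,\qquad\Theta=n/L^{3/2}.
\]
Note that $1/\Theta=o(\varrho_n)$. We always take $n$ large, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$. To obtain uniformity in $x$, we let $x=x_n$ be an arbitrary sequence and write $\mu=\mu_n(x)$. We call $x$ \emph{central} if $\mu\le2L$ and $x\le4L$. By Lemma~\ref{l:gauss}(a) below, this implies $x\ge L-O(\log L)$. For $a\in H_0$ let
\[
p(a,x)=P(\|G+a\|^2>x),\qquad p(x)=p(0,x),\qquad\Phi_0(a)=(1-p(a,x))^q.
\]

We regard $H^q$ as a real Banach space with norm $\|z\|_\infty=\max_j\|z_j\|$, and we write
\[
e_t(a)=(ae^{-\ii t\omega_j})_{j\le q},\qquad Z=(\mathcal X_n(\omega_j))_{j\le q}=\sum_{t=1}^ne_t(X_t/\sqrt n).
\]
A function $W$ on $H^q$ is \emph{$\Lambda$-smooth} if its Fr\'echet derivatives satisfy $\|D^kW(z)\|\le C_k\Lambda^k$ for all $z$ and all $k\ge0$, with $C_k$ independent of $n$. Let $\Omega=\{\max_{t\le n}\|X_t\|\le\sqrt nL^{1/4}\}$. By Markov's inequality,
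\begin{equation}\label{omega}
P(\Omega^c)\le L^{-1/2}\varrho_n.
\end{equation}

The main step is to replace the indicator of $\{M_n\le x\}$ by functions that vary only on the coarse scale $n^{-5\epsilon}$, at a cost of $o(\varrho_n)$. The following proposition is proved in Section~\ref{s:smooth}.

\begin{Proposition}\label{p:smooth}
Let $x$ be central. There are functions $F^\pm:H^q\to\mathbb R$ such that
\[
EF^-(Z)-o(\varrho_n)\le P(M_n\le x)\le EF^+(Z)+o(\varrho_n),
\]
and such that each $F\in\{F^-,F^+\}$ has the following properties.
\begin{itemize}
\item[(i)] $F$ is $n^{5\epsilon}$-smooth.
\item[(ii)] $F$ is unchanged if a coordinate $z_j$ is multiplied by a complex number of modulus one.
\item[(iii)] Every partial derivative involving $z_j$ vanishes on $\{\|z_j\|^2<x-1\}$.
\item[(iv)] Let $G_1,\dots,G_q$ be independent copies of $G$ and $\Phi(a)=EF(G_1+a,\dots,G_q+a)$. For fixed $K$, we have $\Phi(a)=\Phi_0(a)+O(1/\Theta)$ uniformly on $|a|_n\le K$, where
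\[
|a|_n^2=L\|\Pi a\|^2+Q(a)\ge\|a\|^2.
\]
\end{itemize}
\end{Proposition}

\subsection{Proofs of main results}

Call a uniformly bounded sequence of functions $R_n:H_0\to\mathbb R$ \emph{negligible} if, for every $K$ and $0\le k\le4$, the derivatives below exist for large $n$ and
\[
\sup_{|a|_n\le K,\ |h|_n\le1}|D^kR_n(a)[h,\dots,h]|\to0.
\]
Write $\mathcal D_nR=nE[R(X_1/\sqrt n)-R(Y_1/\sqrt n)]$.

\begin{lem}\label{l:taylor}
If $R_n$ is negligible, then $\mathcal D_nR_n=o(\varrho_n)+O(n^{-\nu}\|D^3R_n(0)\|)$.
\end{lem}
\begin{proof}
Let $T_n$ be the Taylor polynomial of $R_n$ of degree two at zero. Uniformly in $a$,
\[
\bigl|R_n(a)-T_n(a)-\tfrac16D^3R_n(0)[a,a,a]I_{\{|a|_n\le1\}}\bigr|\le o(1)\min\{|a|_n^2,|a|_n^4\}.
\]
Indeed, for $|a|_n\le K$ this follows from the definition and Taylor's formula. For $|a|_n>K$ the left side is at most $(CK^{-2}+o(1))|a|_n^2$, and $K$ is arbitrary.

Since the first two moments match, $\mathcal D_nT_n=0$. Also $|X_1/\sqrt n|_n^2\asymp U_n$ and $nE|Y_1/\sqrt n|_n^4=O(L^2/n)$, so the remainder contributes $o(\varrho_n)$. For the cubic term use $\|a\|^3I_{\{|a|_n\le1\}}\le\|a\|^r$.
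\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lead}]
First let $x$ be central. Take $F$ and $\Phi$ from Proposition~\ref{p:smooth} and put $\Lambda=n^{5\epsilon}$. Since $\Phi_0(0)=P(\widetilde M_n\le x)$, it suffices to show that
\begin{equation}\label{goal}
EF(Z)-\Phi(0)=\mathcal D_n\Psi+o(\varrho_n).
\end{equation}

For $s\in[0,1]$, let $X^s_t$ be iid with law $s\,\mathrm{Law}(X_1)+(1-s)\,\mathrm{Law}(Y_1)$. Let $Z^s$ be their vector of Fourier coefficients, and let $Z^{s,t}=Z^s-e_t(X_t^s/\sqrt n)$. We apply the mean value theorem to the polynomial $s\mapsto EF(Z^s)$. For some $s=s_n$ it gives
\[
EF(Z)-\Phi(0)=\mathcal D_n\bar\Phi,\qquad\bar\Phi(a)=\frac1n\sum_{t=1}^nEF(Z^{s,t}+e_t(a)).
\]

We claim that $\bar\Phi-\Psi$ is negligible. By (ii) and the invariance of $G$ under phase rotations, $\Phi(a)=EF((G_j)_j+e_t(a))$ for every $t$. Fix $k\le4$ and apply Lindeberg's replacement argument to $D^kF$. Replacing one summand of $Z^{s,t}$ by a Gaussian one costs $O(\Lambda^{k+3}n^{-r/2})$, by a second-order Taylor expansion and the inequality $\min\{w^2,w^3\}\le w^r$. Inserting the missing Gaussian summand, which is centered, costs $O(\Lambda^{k+2}/n)$. Hence
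\[
\sup_a\|D^k(\bar\Phi-\Phi)(a)\|\le C\Lambda^7n^{-\nu}\to0.
\]
Next, recall the interpolation inequality for a smooth function $g$ on $[0,l]$:
\[
|g^{(k)}(0)|\le C\bigl(l^{-k}\sup|g|+l^{5-k}\sup|g^{(5)}|\bigr),\qquad k\le4.
\]
Apply it to $g(t)=(\Phi-\Phi_0)(a+th)$, with $|a|_n\le K$, $|h|_n\le1$ and $l=n^{-1/5}$. Here $\sup|g|=O(1/\Theta)$ by (iv), and $\sup|g^{(5)}|=O(\Lambda^5)$ by (i) and Lemma~\ref{l:gauss}. As $\Lambda^5\le n^{1/8}$, the difference $\Phi-\Phi_0$ is negligible. So is $\Phi_0-\Psi$, by Lemma~\ref{l:gauss}. This proves the claim.

It remains to bound the third derivative at zero. It vanishes for $\Psi$, which is even. For $\|a\|\le1$, reinserting $X_t^s$ gives
\[
D^3\bar\Phi(0)[a,a,a]=E\,\frac1n\sum_{t=1}^nD^3F(Z^s)[e_t(a),e_t(a),e_t(a)]+O(\Lambda^5/n).
\]
The average over $t$ is $O(\Lambda^3)$. Expand it into partial derivatives with respect to $z_{j_1},z_{j_2},z_{j_3}$. By (iii) and the orthogonality of characters, it vanishes unless some triple satisfies
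\[
j_1\pm j_2\pm j_3\equiv0\pmod n\qquad\text{and}\qquad\min_{i\le3}\|Z^s_{j_i}\|^2\ge x-1.
\]
There are $O(n^{k-1})$ triples with exactly $k$ distinct entries that satisfy such a congruence, for $k=1,2,3$. Apply Lemma~\ref{l:tail} to the $X_t^s$, together with \eqref{omega} and its Gaussian analogue. The probability of the displayed event is then at most $n^{-1+o(1)}+o(\varrho_n)$. Thus $\|D^3\bar\Phi(0)\|\le C\Lambda^5\varrho_n$, and Lemma~\ref{l:taylor} gives \eqref{goal}.

Finally we remove the restriction on $x$. If $\mu\to\infty$, then $\Psi$ is negligible. If $\mu\to0$, then $\Psi-1$ is negligible. In both cases $\mathcal D_n\Psi=o(\varrho_n)$. By Lemma~\ref{l:gauss}(a), $\widetilde M_n$ lies outside the central interval with probability $O(n^{-2})$. The result at the two endpoints therefore shows that $M_n$ does so with probability $o(\varrho_n)$. The assertion for the remaining $x$ follows by monotonicity.
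\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Write $\Psi(a)=\psi_\mu(L\|\Pi a\|^2,Q(a))$, where $\psi_\mu(u,v)=\exp\{-\mu B(u)e^v\}$ for $u,v\ge0$. Let $\bar\psi_\mu$ be $\psi_\mu$ minus its Taylor polynomial of degree one at zero. Replacing $\psi_\mu$ by $\bar\psi_\mu$ does not change $\mathcal D_n\Psi$.

Put $w=u+v$. Since $B(u)e^v\ge1$, each partial derivative of $\psi_\mu$ is bounded on $\{w\le1\}$, uniformly in $\mu>0$. Hence $|\bar\psi_\mu|\le C\min\{w,w^2\}$ everywhere, and Theorem~\ref{t:lead} gives the upper bound.

For the lower bound choose $x$ with $\mu=3m$. For $u+v=1$ let $A(t)=B(tu)e^{tv}$, $t\ge0$. Comparing coefficients gives $B''\le B'$, and $B'\ge1/m$. Therefore $A''\le2A'$ and $A'\ge1/m$, so that
\[
(e^{-\mu A})''=\mu e^{-\mu A}(\mu A'^2-A'')\ge3e^{-\mu A}.
\]
The right side is positive, and it is bounded below for $t\le1$ uniformly in $(u,v)$. Integrating twice along rays gives $\bar\psi_\mu\ge c\min\{w,w^2\}$. The term in $X_1$ thus contributes at least $c\varrho_n$ to $\mathcal D_n\Psi$, while the term in $Y_1$ is $O(L^2/n)$. Theorem~\ref{t:lead} gives the lower bound.

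If $E\|\Pi X_1\|^4=\infty$, then $n\varrho_n/L^2\to\infty$ by Fatou's lemma, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:four}]
Now $\varrho_n\asymp L^2/n$. Expand $\psi_\mu$ to degree two. The remainder is at most $C\min\{w^2,w^3\}$, uniformly in $\mu$. By dominated convergence it contributes $o(L^2/n)$ to $\mathcal D_n\Psi$. The terms in $uv$ and $v^2$ contribute $O(L/n)$. Since $B'(0)=1/m$ and $B''(0)=1/(m(m+1))$, the coefficient of $u^2$ is
\[
\frac12\mu e^{-\mu}\Bigl(\frac\mu{m^2}-\frac1{m(m+1)}\Bigr).
\]
In $\mathcal D_n\Psi$ it is multiplied by $n^{-1}L^2(E\|\Pi X_1\|^4-E\|\Pi Y_1\|^4)=\kappa L^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gum}]
Put $x=b_q+y$. Uniformly in $x$, we have $P(\widetilde M_n\le x)=e^{-\mu}+O(1/n)$. If $\lambda_2=0$, then $\mu=e^{-y}$ for $x\ge0$, and Theorem~\ref{t:four} gives the result.

Otherwise, move the contour in the proof of Lemma~\ref{l:gauss} past the simple pole at $1/\lambda_2$ as well. This gives $p(x)=\alpha_1e^{-x}+(\alpha_2+o(1))e^{-\vartheta x}$ as $x\to\infty$, where $\vartheta=1/\lambda_2$ and $\alpha_2<0$. Hence, uniformly for $e^{-y}\le2L$,
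\[
P(\widetilde M_n\le x)-\exp(-e^{-y})=(1+o(1))|\alpha_2|\alpha_1^{-\vartheta}q^{1-\vartheta}e^{-\vartheta y}\exp(-e^{-y})+O(1/n).
\]
For smaller $y$ both distribution functions are $O(n^{-2})$. Since $\sup_{t>0}t^\vartheta e^{-t}=(\vartheta/e)^\vartheta$, both assertions follow by comparison with Theorem~\ref{t:four}.
\end{proof}

\subsection{The Gaussian tail}

\begin{lem}\label{l:gauss}
(a) As $x\to\infty$, $p(x)\sim\alpha_*x^{m-1}e^{-x}/(m-1)!$, where $\alpha_*=\prod_{k>m}(1-\lambda_k)^{-1}$.

(b) Let $x$ be central and fix $K$. Uniformly for $|a|_n\le K$, $|h|_n\le1$ and $|y|\le1$,
\[
p(a,x)\ge p(x)/2,\qquad|\partial_y^kp(a,x+y)|\le C_kp(x),\qquad|D^k\Phi_0(a)[h,\dots,h]|\le C_k.
\]
Moreover, $\Phi_0-\Psi$ is negligible.
\end{lem}
\begin{proof}
Write $a_k=\langle a,v_k\rangle$. For $\re s<1$,
\begin{equation}\label{laplace}
\mathcal L(s):=Ee^{s\|G+a\|^2}=\prod_k(1-s\lambda_k)^{-1}\exp\Bigl(\sum_k\frac{sa_k^2}{1-s\lambda_k}\Bigr).
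\end{equation}
By Laplace inversion, $p(a,x)$ is the integral of $e^{-sx}\mathcal L(s)/(2\pi\ii s)$ over the line $\re s=1/2$.

Fix $s_1>1$ with $s_1\lambda_{m+1}<1$, and let $\Gamma=\{s_1+|t|+\ii t:t\in\mathbb R\}$. We have $\inf_k|1-s\lambda_k|\ge c$ on $\Gamma$, and also between the line and $\Gamma$ where $|\im s|\ge1$. At these points $|1-s\lambda_k|^{-2}\le1+C\lambda_k\re s$ and $\re(s/(1-s\lambda_k))\le C\re s$. The integrand is thus $O(|s|^{-2}e^{-(x-C)\re s})$, and for large $x$ we may shift the contour:
\begin{equation}\label{contour}
p(a,x)=\frac1{2\pi\ii}\Bigl(\int_\Gamma-\oint_{|s-1|=1/x}\Bigr)e^{-sx}\mathcal L(s)\frac{ds}s.
\end{equation}

The right side extends holomorphically to complex $a$ in the ball $|a|_n\le K+1$, where the norm is defined with $|a_k|^2$. On this ball $|\mathcal L(s)|\le e^{C|s|}$ for $s\in\Gamma$, so the first integral is $O(e^{-s_1x})$. The numbers $u=x\sum_{k\le m}a_k^2$ and $v=\sum_{k>m}a_k^2/(1-\lambda_k)$ are bounded if $x$ is central or $a=0$. Substituting $s=1-w/x$ in the second integral gives
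\begin{align*}
p(a,x)&=\alpha_*x^{m-1}e^{-x}\Bigl\{\frac{e^v}{2\pi\ii}\oint_{|w|=1}w^{-m}e^{w+u/w}\,dw+O(1/x)\Bigr\}\\
&=\frac{\alpha_*x^{m-1}e^{-x}}{(m-1)!}\bigl\{B(u)e^v+O(1/x)\bigr\}.
\end{align*}
This proves (a) and the first bound in (b). For the second bound, replace $e^{-sx}$ in \eqref{contour} by $(-s)^ke^{-s(x+y)}$ and keep the contours.

Now write $\Phi_0=e^{-\mu A}$, where $A(a)=-\log(1-p(a,x))/p(x)$, and put $A_x(a)=B(x\|\Pi a\|^2)e^{Q(a)}\ge1$. By Cauchy's estimates, $A-A_x$ tends to zero with all derivatives on $|a|_n\le K$. Each derivative of $t\mapsto e^{-\mu t}$ is bounded on $[1/2,\infty)$, uniformly in $\mu$. This gives the third bound and shows that $\Phi_0-e^{-\mu A_x}$ is negligible.

To compare with $\Psi=e^{-\mu A_L}$, pass to a subsequence on which $x/L$ converges. If the limit is one, then $A_x-A_L$ tends to zero with all derivatives on each ball. Otherwise $\mu\to0$, and both $e^{-\mu A_x}-1$ and $\Psi-1$ are negligible.
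\end{proof}

\subsection{Oscillatory estimates}

Put $\eta=\epsilon/8$. Call $j\in\{1,\dots,q\}$ \emph{regular} if the root of unity $e^{\ii\omega_j}$ has order greater than $n^\eta$. At most $n^{2\eta}$ indices are irregular. For $J\subset\{1,\dots,q\}$ and $z\in\mathbb C^J$, let
\[
|z|=\sum_{j\in J}|z_j|,\qquad\ell_z(t)=\re\sum_{j\in J}z_je^{\ii t\omega_j}.
\]
The next lemma takes the place of Cram\'er's condition.

\begin{lem}\label{l:arith}
For each $k\ge1$ there is $c_0>0$ with the following property for all large $n$. If $|J|=k$ and $N$ is an integer with $L^{5/4}\le N\le n$, then some $T\subset\{1,\dots,n\}$ of size $N$ satisfies
\[
\sum_{t\in T}\sin^2\ell_z(t)\ge c_0N\min\{1,|z|^2\}
\]
for all $|z|\le1$. If every index in $J$ is regular, this holds for all $|z|\le n$.
\end{lem}
\begin{proof}
Let $S(z)=(n^{-1}\sum_{t=1}^n\sin^2\ell_z(t))^{1/2}$. If $|z|\le1$, then $\sin^2\ell_z\ge\ell_z^2/2$, and orthogonality gives $S(z)^2\ge|z|^2/(4k)$.

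Suppose that all indices are regular. For an integer $h$, put $\nabla_hz=(z_j(e^{\ii h\omega_j}-1))_{j\in J}$. Since $\ell_{\nabla_hz}(t)=\ell_z(t+h)-\ell_z(t)$ and $\ell_z$ has period $n$, we have $S(\nabla_hz)\le2S(z)$. Dirichlet's approximation theorem gives $1\le h\le n^\eta$ with $|e^{\ii h\omega_j}-1|\le n^{-\eta/(2k)}$ for all $j\in J$. By regularity, $e^{\ii h\omega_j}\ne1$.

Given $|z|>1$, we make one of two moves. If $|\nabla_hz|\ge1/(2k)$, we replace $z$ by $\nabla_hz$, whose norm is at most $n^{-\eta/(2k)}|z|$. Otherwise, the sequence $|\nabla_{lh}z|$, $l\ge0$, starts at zero and has increments smaller than $1/(2k)$ in absolute value. It reaches $1/k$, because some $|z_j|$ exceeds $1/k$ and some power of $e^{\ii h\omega_j}$ has nonpositive real part. We then replace $z$ by a vector $\nabla_{lh}z$ with norm in $[1/(2k),1/k]$.

Starting from $|z|\le n$, after at most $2k/\eta+1$ moves the norm lies in $[1/(2k),1]$. Each move at most doubles $S$. So for some $c_0>0$ we have $S(z)^2\ge4c_0$ on $\{1\le|z|\le n\}$ in the regular case, and on $\{|z|=1\}$ in general.

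The relevant set has a $c_0$-net with $O(n^{2k})$ points, and $z\mapsto\sin^2\ell_z(t)$ is $1$-Lipschitz. Choose $T$ uniformly at random. By Hoeffding's inequality for sampling without replacement, the average over $T$ at a given point is below $3c_0$ with probability at most $e^{-2c_0^2N}=O(n^{-\infty})$. So for some $T$ the average is at least $2c_0$ on the whole set. For $0<|z|<1$ use $\sin^2\ell_z\ge\frac12|z|^2\sin^2\ell_{z/|z|}$.
\end{proof}

Let $\Pi'$ be the projection onto the closed span of the $v_k$ with $\lambda_k\le1/16$, and let
\[
\mathcal K=\{z\in H:\ 3L/4\le\|z\|^2\le5L,\ \|\Pi'z\|^2\le L/2\}.
\]

\begin{lem}\label{l:osc}
Fix $k\ge1$ and $0<\alpha<\beta\le1/4$, and let $|J|=k$. Let $W$ be an $n^\alpha$-smooth function on $H^q$ that vanishes unless $z_j\in\mathcal K$ for all $j\in J$. Let $\theta\in\mathbb R^J$ and $\tau=\max_j|\theta_j|$. Suppose that $n^\beta\le\tau\le\Theta$, and that $\tau\le n^{1/4}$ if $J$ contains an irregular index. Then
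\[
E\Bigl[I_\Omega W(Z)\exp\Bigl(\ii\sum_{j\in J}\theta_j\|Z_j\|^2\Bigr)\Bigr]=O(n^{-\infty}).
\]
The bound is uniform in $J$ and $\theta$, and depends on $W$ only through its smoothness constants.
\end{lem}
\begin{proof}
\emph{Step 1: conditioning.} Let $N=\lceil L^{5/4}\max\{1,n/\tau^2\}\rceil$, and take $T$ and $c_0$ from Lemma~\ref{l:arith}. Fix $R$ so large that $P(\|X_1\|>R)\le c_0/4$ and $\|\Sigma_R-\Sigma\|\le10^{-3}$, where $\Sigma_R$ is the covariance of $X_1$ given $\|X_1\|\le R$. Put $T'=\{t\in T:\|X_t\|\le R\}$. Outside an event of probability $O(n^{-\infty})$ we have $|T\setminus T'|\le c_0N/2$. As $\sin^2\ell_z\le\min\{1,|z|^2\}$, Lemma~\ref{l:arith} then holds with $T'$ and $c_0/2$ in place of $T$ and $c_0$.

Condition on such a set $T'$ and on the $X_t$ with $t\notin T'$. This determines $I_\Omega$. All expectations below are conditional. We have $Z=Z^\circ+\Xi$, where $Z^\circ$ is constant and
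\[
\Xi=\sum_{t\in T'}e_t(\xi_t/\sqrt n).
\]
The $\xi_t$ are iid and centered, with covariance $\Sigma_R$ and $\|\xi_t\|\le2R$. The bounded differences inequality and a union bound over $j$ give, for every $d$,
\begin{equation}\label{xi}
E\|\Xi\|_\infty^d\le C_d\sigma^d,\qquad\sigma^2=LN/n\le L^3\max\{n^{-1},\tau^{-2}\}.
\end{equation}
If some $Z_j^\circ$ with $j\in J$ is at distance greater than one from $\mathcal K$, then $E|W(Z)|=O(n^{-\infty})$ by \eqref{xi}. We may therefore assume that $\|Z_j^\circ\|^2\le6L$ and $\|Z_j^\circ-\Pi'Z_j^\circ\|^2\ge L/5$ for all $j\in J$. Consequently,
\begin{equation}\label{nondeg}
\langle\Sigma_RZ_j^\circ,Z_j^\circ\rangle\ge L/80-6L/1000\ge L/200.
\end{equation}
Up to an additive constant, the phase $\sum_j\theta_j\|Z_j\|^2$ equals $\mathcal S+\mathcal Q$, where
\[
\mathcal S=\sum_{t\in T'}\langle w_t,\xi_t\rangle,\qquad w_t=\frac2{\sqrt n}\sum_{j\in J}\theta_j\re(Z_j^\circ e^{\ii t\omega_j}),\qquad\mathcal Q=\sum_{j\in J}\theta_j\|\Xi_j\|^2.
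\]

\emph{Step 2: the linear part.} Let $V$ be the difference of two independent copies of $\xi_t$. Put $z_j=n^{-1/2}\theta_j\langle Z_j^\circ,V\rangle$ and $\varphi_t=|Ee^{\ii\langle w_t,\xi_t\rangle}|$. Then
\[
1-\varphi_t^2=2E\sin^2\ell_z(t).
\]
We have $|z|\le C\tau\sqrt{L/n}$, so $z$ is in the range covered by Lemma~\ref{l:arith}. By \eqref{nondeg} and the bound $|\langle Z_j^\circ,V\rangle|^2\le CL$, we have $P(|\langle Z_j^\circ,V\rangle|\ge1)\ge c$. Taking $j$ with $|\theta_j|=\tau$ shows that $|z|\ge\tau/\sqrt n$ with probability at least $c$. It follows that $\sum_{t\in T'}(1-\varphi_t^2)\ge cL^{5/4}$.

Now use independence and $\varphi_t\le\exp(-(1-\varphi_t^2)/2)$. For every bounded function $U$ of at most $l$ of the $\xi_t$, we get
\begin{equation}\label{few}
|E[Ue^{\ii\mathcal S}]|\le\exp(l/2-cL^{5/4})\sup|U|.
\end{equation}

\emph{Step 3: the weight and the quadratic part.} Fix a large integer $d$. Replace $W(Z^\circ+\Xi)$ by its Taylor polynomial of degree $d-1$ at $Z^\circ$. By \eqref{xi}, the root mean square error is $O((L^2n^{\alpha-\beta})^d)$. The polynomial is a sum of $n^{O(d)}$ terms, each of which is $O(1)$ and involves fewer than $d$ of the $\xi_t$. Also,
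\[
\mathcal Q=\sum_{s,t\in T'}\mathcal Q_{st},\qquad\mathcal Q_{st}=\frac{\langle\xi_s,\xi_t\rangle}n\sum_{j\in J}\theta_j\cos((s-t)\omega_j)=O(\tau/n).
\]

If $\tau\le n^{3/4}$, then $\tau\sigma^2\le L^3n^{-\beta}$. Replace $e^{\ii\mathcal Q}$ by the first $d$ terms of its power series, with root mean square error $O((L^3n^{-\beta})^d)$. Applying \eqref{few} term by term bounds the resulting expectation by $n^{O(d)}e^{-cL^{5/4}}$.

If $\tau>n^{3/4}$, then $N=\lceil L^{5/4}\rceil$, and $\sum_{s,t}\sup|\mathcal Q_{st}|\le CN^2\Theta/n\le CL$. In this case we use the whole power series of $e^{\ii\mathcal Q}$. By \eqref{few}, the resulting expectation is at most
\[
n^{O(d)}e^{-cL^{5/4}}\sum_{l\ge0}\frac{(eCL)^l}{l!}=O(n^{-\infty}).
\]
Since $d$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:smooth}}\label{s:smooth}

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\delta=n^{-\epsilon}$ and $y_j=\|z_j\|^2-x$. For a $2\pi$-periodic function $f$, let
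\[
f^{[\beta]}(y)=\sum_{l\in\mathbb Z}\zeta(l/n^\beta)\hat f(l)e^{\ii ly}.
\]
This is the convolution of $f$ with a rescaled Schwartz function. So, with norms taken over a period,
\[
\|f^{[\beta]}\|_\infty\le C\|f\|_\infty,\qquad\|f^{[\beta]}\|_1\le C\|f\|_1,\qquad\|f^{[\beta]}\|_\infty\le Cn^\beta\|f\|_1.
\]
Let $W$, $J$ and $\beta$ be as in Lemma~\ref{l:osc}. Let $f$ be a trigonometric polynomial with $\|f\|_\infty\le C$ and degree at most $\Theta$, or at most $n^{1/4}$ if $J$ contains an irregular index. Applying that lemma to each Fourier mode gives, with all functions evaluated at $Z$,
\begin{equation}\label{lowpass}
E\Bigl[I_\Omega W\prod_{j\in J}f(y_j)\Bigr]=E\Bigl[I_\Omega W\prod_{j\in J}f^{[\beta]}(y_j)\Bigr]+O(n^{-\infty}).
\end{equation}

We also use Selberg's polynomials \cite[Chapter~1]{Mo}. For the periodic indicator $\iota$ of any arc and any integer $d\ge1$, there are real trigonometric polynomials $f^-\le\iota\le f^+$ of degree at most $d$ such that $f^+-f^-$ has mean $2/(d+1)$. Summing its Fourier coefficients shows that $f^+-f^-\le4$.

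\medskip
\noindent\emph{Step 1: ordinates near the threshold.} Let $\Omega'=\Omega\cap\{\max_j\|\Pi'Z_j\|^2\le L/4\}$. Lemma~\ref{l:tail}, applied to the $\Pi'X_t$, gives $P(\Omega\setminus\Omega')\le n^{-3+o(1)}$.

Fix $k$ and let $|J|=k$. Use \eqref{lowpass} with $\alpha=\epsilon/4$, $\beta=\epsilon/2$ and the $\sqrt L$-smooth function
\[
W=\prod_{j\in J}\zeta(y_j)\,\zeta(4\|\Pi'z_j\|^2/L).
\]
Take for $f$ the Selberg majorant of $[-3\delta,3\delta]$ of degree $\lceil1/\delta\rceil$. Then $\|f^{[\beta]}\|_\infty\le Cn^{-\epsilon/2}$, and $E[I_\Omega W]\le n^{-k+o(1)}$ by Lemma~\ref{l:tail}. Hence
\[
P\bigl(\Omega'\cap\{|y_j|<3\delta\text{ for all }j\in J\}\bigr)\le n^{-k-k\epsilon/2+o(1)}.
\]
Put $k_0=\lceil6/\epsilon\rceil$. Sum this bound over all sets of size $k_0+1$, and over the at most $n^{\epsilon/4}$ irregular singletons. Together with \eqref{omega}, this shows that with probability $1-o(\varrho_n)$,
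\begin{equation}\label{good}
\Omega'\text{ holds, and }\{j:|y_j|<3\delta\}\text{ has at most $k_0$ elements, all regular.}
\end{equation}

\medskip
\noindent\emph{Step 2: a product representation.} Let $\chi_0(u)=\exp(2-(1-u^2/9)^{-1})$ for $|u|<3$, and let $\chi_0(u)=0$ otherwise. Then $\chi_0\le3$ everywhere, $\chi_0\ge1$ on $[-2,2]$, and $|\chi_0^{(k)}|\le C_k\chi_0^{1-\epsilon}$. Define
\begin{gather*}
\chi=\zeta\Bigl(\frac1{3k_0}\sum_{j=1}^q\chi_0(y_j/\delta)\Bigr),\qquad g_j=(1-\zeta(y_j/\delta))I_{\{y_j\le0\}},\\
h_j=\zeta(y_j/\delta)\,\zeta(4\|\Pi'z_j\|^2/L)\,I_{\{j\text{ regular}\}},\qquad F_f=\chi\prod_{j=1}^q\bigl(g_j+h_jf(y_j)\bigr).
\end{gather*}
From now on $\iota$ is the periodic indicator of $[-\pi,0]$. We have $0\le F_\iota\le1$, and $F_\iota(Z)=I_{\{M_n\le x\}}$ on the event \eqref{good}. Therefore
\begin{equation}\label{rep}
P(M_n\le x)=E[I_\Omega F_\iota(Z)]+o(\varrho_n).
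\end{equation}

Let $f^\pm$ be the Selberg polynomials for $\iota$ of degree $\lfloor\Theta\rfloor$. Put $f_1=f^+$ and $f_2=2f^+-f^-$. For numbers $0\le a_j\le b_j\le a_j+c_j$ we have
\[
\prod_jb_j-\prod_ja_j\le\sum_jc_j\prod_{l\ne j}b_l\le\prod_j(b_j+c_j)-\prod_jb_j.
\]
Taking $a_j=g_j+h_j\iota(y_j)$, $b_j=g_j+h_jf^+(y_j)$ and $c_j=h_j(f^+-f^-)(y_j)$ gives
\begin{equation}\label{sandwich}
2F_{f_1}-F_{f_2}\le F_\iota\le F_{f_1}.
\end{equation}

\medskip
\noindent\emph{Step 3: removing the high frequencies.} Let $f\in\{f_1,f_2\}$. Then $\|f\|_\infty\le9$ and $\|f-\iota\|_1=O(1/\Theta)$. On the support of $\chi$ we have $\sum_j\chi_0(y_j/\delta)\le6k_0$, so at most $6k_0$ indices satisfy $|y_j|\le2\delta$. For all other indices, $h_j$ is locally zero and $g_j$ is locally equal to zero or one. Thus
\[
F_f=\sum_JW_J\prod_{j\in J}f(y_j),\qquad W_J=\chi\prod_{j\in J}h_j\prod_{j\notin J}g_j,
\]
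where $J$ runs over sets of at most $6k_0$ regular indices.

Each $g_j$ and $h_j$ is $(\sqrt L/\delta)$-smooth. By H\"older's inequality, $\sum_j\chi_0(y_j/\delta)^{1-\epsilon}\le Cn^\epsilon$ on the support of $\chi$. Hence $\chi$ is $(n^\epsilon\sqrt L/\delta)$-smooth, and the $W_J$ are uniformly $n^{3\epsilon}$-smooth. Also, $W_J$ vanishes unless $z_j\in\mathcal K$ for all $j\in J$. Put $f^*=f^{[4\epsilon]}$. There are only polynomially many $J$, so \eqref{lowpass} gives
\[
E[I_\Omega F_f(Z)]=E[I_\Omega F_{f^*}(Z)]+O(n^{-\infty}).
\]

The $k$th derivative of $f^*$ is $O(n^{4\epsilon k})$. The same counting of factors shows that $F_{f^*}$ is $n^{5\epsilon}$-smooth, and in particular bounded. By \eqref{omega}, we may drop $I_\Omega$ on the right at a cost of $o(\varrho_n)$. Set
\[
F^+=F_{f_1^*},\qquad F^-=2F_{f_1^*}-F_{f_2^*}.
\]
The inequalities in the proposition follow from \eqref{rep} and \eqref{sandwich}. We have proved (i), and (ii) and (iii) hold by construction.

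\medskip
\noindent\emph{Step 4: the Gaussian expectation.} It suffices to verify (iv) for $F_{f^*}$. Evaluate all functions at $z_j=G_j+a$. The factors $b_j=g_j+h_jf^*(y_j)$ are independent and bounded, and $|b_j|\le1$ unless $|y_j|<3\delta$. By Lemma~\ref{l:gauss}, the number of indices with $|y_j|<3\delta$ is binomial with mean $O(L\delta)$. Dropping $\chi$ therefore costs at most $\sum_{l>k_0}(CL\delta)^l=O(n^{-2})$.

Let $d_j=Eb_j-(1-p(a,x))$. For irregular $j$ we have $d_j=O(\delta p(x))$. For regular $j$, formula \eqref{laplace} applied to $\Pi'(G+a)$ with $s=14$ gives $P(\|\Pi'(G+a)\|^2>L/4)=O(n^{-3})$. Hence
\[
d_j=\int_{-\pi}^\pi w(y)(f^*-\iota)(y)\,dy+O(n^{-3}),\qquad w(y)=-\zeta(y/\delta)\,\partial_yp(a,x+y).
\]
By Lemma~\ref{l:gauss}, $\|w^{(k)}\|_\infty\le C_k\delta^{-k}p(x)$. Write $f^*-\iota=(f-\iota)^{[4\epsilon]}+(\iota^{[4\epsilon]}-\iota)$. The first part contributes $O(p(x)/\Theta)$. The second contributes at most $C\sum_{|l|>n^{4\epsilon}}|\hat w(l)|=O(n^{-\infty})$. Altogether,
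\[
\sum_j|d_j|\le C(\mu/\Theta+n^{-2})=o(1).
\]
Since $p(a,x)\ge p(x)/2$, telescoping the product gives
\[
\Bigl|\prod_jEb_j-\Phi_0(a)\Bigr|\le Ce^{-\mu/2}(\mu/\Theta+n^{-2})=O(1/\Theta).
\]
This proves (iv) and completes the proof of the proposition.\qed

\subsection{An auxiliary tail bound}

\begin{lem}\label{l:tail}
Let $\xi_1,\dots,\xi_n$ be iid centered elements of $H_0$, whose law may depend on $n$. Suppose that $E\|\xi_1\|^r\le C$ and $\|\mathrm{Var}(\xi_1)\|\le\lambda$. For fixed $k$ and $u>0$, uniformly over $J\subset\{1,\dots,q\}$ with $|J|=k$,
\[
P\Bigl(\sum_{j\in J}\Bigl\|\frac1{\sqrt n}\sum_{t=1}^n\xi_te^{-\ii t\omega_j}\Bigr\|^2\ge uL,\ \max_t\|\xi_t\|\le\sqrt nL^{1/4}\Bigr)\le n^{-u/\lambda+o(1)}.
\]
\end{lem}
\begin{proof}
The probability that more than $l$ of the $\|\xi_t\|$ exceed $\sqrt n/L$ is at most $(CL^rn^{-\nu})^l$. For a large fixed $l$ this is below $n^{-u/\lambda}$. Otherwise, on the event in question, these observations contribute at most $lL^{1/4}=o(\sqrt L)$ to each Fourier coefficient. Centering does not change the Fourier coefficients. It therefore suffices to treat the vector $S\in H^J$ of Fourier coefficients of the centered versions of $\xi_tI_{\{\|\xi_t\|\le\sqrt n/L\}}$.

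This vector is a sum of independent centered elements of norm at most $b=2\sqrt k/L$, and $E\|S\|=O(1)$. For a unit vector $y$ of the Hilbert space $H^J$, orthogonality gives
\[
E(\re\langle S,y\rangle)^2\le\frac\lambda n\sum_{t=1}^n\Bigl\|\re\sum_{j\in J}y_je^{\ii t\omega_j}\Bigr\|^2=\frac\lambda2.
\]
For such a sum, the Klein--Rio inequality \cite[Theorem~1.1]{KR} states that
\[
P(\|S\|\ge E\|S\|+t)\le\exp\Bigl(-\frac{t^2}{\lambda+4bE\|S\|+3bt}\Bigr),\qquad t>0.
\]
Taking $t=(1-o(1))\sqrt{uL}$ proves the lemma.
\end{proof}

\end{document}
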